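# BIC TUNING BEYOND √n PREDICTORS WITH THE SEAMLESS-$L_0$ PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical BIC is usually considered unsuitable for regression with more than about $\sqrt n$ predictors, and the existing theory for the seamless-$L_0$ (SELO) penalty stops at this point. We ask how many predictors BIC can tolerate when it is used to tune SELO, and find that the answer is governed by the concavity parameter $\tau$. Write $\tau=u\sigma\{2\log(d)/n\}^{1/2}$, where $d$ is the number of predictors. For Gaussian errors and designs with well-behaved sparse eigenvalues, the smallest charge per variable that gives consistent selection is $\{2\psi(u)+o(1)\}\log d$. The function $\psi$ is explicit, does not depend on the design, and falls from $1$ at $u=0$ to $0$ at $u=3$. For $u>3$ a charge of order $\log\log d$ is enough, so the unmodified BIC yields the oracle property with exponentially many predictors. The last conclusion also holds for SCAD and MC+.

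*Key words and phrases:* BIC, high-dimensional regression, oracle property, penalized least squares, phase transition, tuning parameter selection.

## 1 Introduction

A penalized least squares (PLS) procedure produces a path of estimators, and an information criterion is often used to pick one of them. The criterion rewards a small residual sum of squares and charges an amount $k_n$ for each selected variable. The choice $k_n=\log n$ gives BIC (Schwarz (1978)), which tunes SCAD consistently when the number of predictors $d$ is fixed (Wang, Li, and Tsai (2007)).

For large $d$, the standard advice is to raise the charge. The best of $d$ irrelevant predictors lowers the residual sum of squares of a least squares fit by about $2\sigma^2\log d$. Subset selection therefore needs $k_n$ of at least about $2\log d$, which confines BIC to roughly $\sqrt n$ predictors (Foster and George (1994); Chen and Chen (2008); Kim, Kwon, and Choi (2012)). Results on tuning PLS procedures ask for more. Wang, Li, and Leng (2009) take $k_n/\log n\to\infty$, while Fan and Tang (2013) and Wang, Kim, and Li (2013) take $k_n/\log d\to\infty$. Recent work replaces BIC by a criterion calibrated to the detection boundary (Sardy, van Cutsem, and van de Geer (2026)).

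Dicker, Huang, and Lin (2013) introduced the SELO penalty and proved that the classical BIC tunes it consistently under a growth condition that forces $d=o(\sqrt n)$. SELO has a second parameter $\tau$, which moves it between the $L_0$ and $L_1$ penalties. In their theory $\tau$ is very small, and it does not appear in the growth condition. It is natural to ask whether the limit $\sqrt n$ is due to BIC or to this choice of $\tau$.

We show that it is due to $\tau$, and we find the exact trade-off. The critical charge is $2\psi(u)\log d$, where $u$ is $\tau$ in units of the universal threshold and $\psi$ is given in (3). Above this charge SELO/BIC has the oracle property. Below it, the true model is selected with probability tending to zero. Once $u>3$, a charge of order $\log\log d$ suffices, in place of the order $\log d$ or more in the results cited above. We obtain the same improvement for SCAD (Fan and Li (2001)) and MC+ (Zhang (2010)).

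The reason is that BIC is evaluated at the shrunken estimator, so a variable that has only just entered improves the fit by less than least squares would. That shrinkage can offset selection is known for the LASSO, through the covariance test of Lockhart et al. (2014) and the analysis of degrees of freedom by Tibshirani (2015). Here the effect has to be measured for a nonconvex penalty and correlated predictors, uniformly along a path. We do so by randomly rounding each fit to a sparser vector, in the manner of Maurey (Pisier (1981)).

## 2 Variable selection with the seamless-$L_0$ penalty

### 2.1 Linear models and solution paths

Let $y=X\beta^*+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ and $X$ is a fixed $n\times d$ matrix with columns satisfying $\|X_j\|^2=n$. Put $A=\{j;\ \beta_j^*\ne0\}$, $d_0=|A|\ge1$, and $\rho=\min_{j\in A}|\beta_j^*|$. Let $\tilde\beta$ be the least squares estimator based on $A$. The PLS objective is

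$$Q_\lambda(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^dp(\beta_j),$$

and the SELO penalty is

$$p(v)=\frac{\lambda}{\log2}\,f\!\left(\frac{|v|}{\tau}\right),\qquad f(x)=\log\frac{2x+1}{x+1}.$$

Fix $\tau>0$, a grid $\lambda_0>\dots>\lambda_M>0$, and a bound $K\le d$ on the model size. A *coordinatewise minimizer* is a vector at which no change of a single coordinate lowers $Q_\lambda$. We consider two kinds of path.

- On a *global path*, the fit at each $\lambda_i$ minimizes $Q_{\lambda_i}$ over vectors with at most $K$ nonzero entries. If $K<d$, fits with exactly $K$ nonzero entries are discarded.
- On a *warm-start path*, $K=d$ and each fit is a coordinatewise minimizer. For $i\ge1$, the value of $Q_{\lambda_i}$ at the $i$th fit is no larger than its value at the preceding fit.

The algorithm `SELO-CD-PATH` of Dicker, Huang, and Lin (2013) yields a warm-start path when each of its calls is run to convergence. On both kinds of path, every retained fit is a coordinatewise minimizer.

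For a vector $\beta$ with $s$ nonzero entries and a charge $k_n>0$, we use the criterion of those authors,

$$\mathrm{BIC}_{k_n}(\beta)=\log\frac{\|y-X\beta\|^2}{n-s}+\frac{k_n}{n}s.\tag{1}$$

Let $\hat\beta$ minimize (1) over the retained fits, and let $\hat A$ be its support.

### 2.2 The gain at entry

Consider minimizing $\frac12(z-v)^2+p(v)$ over $v\in\mathbb R$. Zero is a minimizer if and only if $|z|\le t$, and it is the only minimizer if $|z|<t$, where

$$t=t(\lambda)=\inf_{v>0}\left\{\frac v2+\frac{p(v)}v\right\}\tag{2}$$

is the threshold of the penalty (Zhang and Zhang (2012)). For SELO, $t(\lambda)$ is concave, nondecreasing and unbounded, with $t(0)=0$. Hence it is strictly increasing, and $t(\lambda)/\lambda$ is nonincreasing.

As $z$ passes $t$, the minimizer jumps from $0$ to some value $bt$, and the squared residual falls by $(2b-b^2)t^2$. The fraction $2b-b^2$ depends only on $u=\tau/t$. We call it the *gain at entry* and denote it by $\psi(u)$. To describe it, define for $x>0$

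$$H(x)=\frac{(x+1)(2x+1)}{x}\log\frac{2x+1}{x+1},\qquad b(x)=1-\frac1{2H(x)-1}.$$

Lemma 1 in the Appendix shows that $x\mapsto b(x)/x$ is a decreasing bijection from $(0,\infty)$ onto $(0,3)$, and that

$$\psi(u)=1-\frac1{\{2H(x)-1\}^2}\quad\text{when}\quad u=\frac{b(x)}x.\tag{3}$$

For $3\le u\le\infty$ there is no jump and $\psi(u)=0$. We set $\psi(0)=1$, the value for the $L_0$ penalty. Then $\psi$ is continuous and nonincreasing on $[0,\infty]$.

## 3 Tuning parameter selection

### 3.1 The critical charge

Let $\nu=\sigma\{2\log(d)/n\}^{1/2}$. All quantities other than $r_0$, $R_0$ and $u$ may depend on $n$. We use the following conditions.

(A) $d\to\infty$, $K(k_n+\log d)/n\to0$, and $\{d_0\log d+(\log d)^3\}/K\to0$.

(B) $n\rho^2/(\sigma^2k_n)\to\infty$ and $\rho/\{d_0^{1/4}(\tau+\nu)\log d\}\to\infty$.

(C) There are constants $r_0,R_0>0$ such that the eigenvalues of $n^{-1}X_S^TX_S$ lie in $[r_0,R_0]$ whenever $|S|\le K(\log d)^3$.

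(D) $\tau/\nu\to u\in[0,\infty]$.

(E) $t(\lambda_0)\ge\|X^Ty\|_\infty/n$, $t(\lambda_M)\le\nu/2$, and $\lambda_i/\lambda_{i+1}\le1+1/\log d$ for all $i$.

When $k_n=\log n$, $d\log n=o(n)$ and $d_0=o(d/\log d)$, one may take $K=d$. The model size is then unrestricted, and (C) is the eigenvalue condition of Dicker, Huang, and Lin (2013). If $u<\infty$ and $\sigma$ is bounded, (B) follows from their signal condition $\rho\{n/(dk_n)\}^{1/2}\to\infty$.

In general (C) is a sparse Riesz condition (Zhang and Huang (2008)), and it allows $d\gg n$. A standardized Gaussian random matrix satisfies it with high probability if $K(\log d)^4=o(n)$ (Baraniuk et al. (2008)). Condition (E) says that the grid starts where zero is a coordinatewise minimizer, reaches below the noise level, and is fine. The grid may depend on the data. All proofs are in the Appendix.

**Theorem 1.** *Suppose that (A)–(E) hold, and let $\hat\beta$ be selected from a global or a warm-start SELO path.*

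*(a) [Oracle property] If $\liminf k_n/(2\log d)>\psi(u)$, then*

$$P(\hat A=A)\to1\quad\text{and}\quad\|X(\hat\beta-\tilde\beta)\|/\sigma\to0\ \text{in probability}.\tag{4}$$

*(b) [Failure] If $\limsup k_n/(2\log d)<\psi(u)$, then $P(\hat A=A)\to0$.*

**Remark 1.** Take $k_n=\log n$ and $d=n^{\alpha+o(1)}$ with $0<\alpha<\infty$. Then SELO/BIC is consistent if $2\alpha\psi(u)<1$, and it fails if $2\alpha\psi(u)>1$. The rate for $\tau$ in Dicker, Huang, and Lin (2013) corresponds to $u=0$, where the boundary is $\alpha=1/2$. Every $u>0$ moves the boundary past $\sqrt n$.

**Remark 2.** The vector $(X_A^TX_A)^{1/2}(\tilde\beta_A-\beta_A^*)/\sigma$ is exactly standard normal. Thus (4) gives asymptotic normality and efficiency for the estimator that BIC actually selects.

**Remark 3.** Suppose that (1) is also minimized over a fixed number of sequences $\tau$, each satisfying the conditions. The proof of (b) produces a wrong model whose criterion is below that of every vector with support $A$. Theorem 1 therefore holds with $u$ equal to the smallest of the limits. Adding one small value of $\tau$ to the search can destroy consistency.

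### 3.2 Continuous thresholding

For $u\ge3$, Theorem 1 says that any positive multiple of $\log d$ is an adequate charge. For $u>3$ much less is needed.

Recall that SCAD has $p'(v)=\min\{\lambda,(a\lambda-v)_+/(a-1)\}$ and MC+ has $p'(v)=(\lambda-v/\gamma)_+$ for $v>0$, with $p(0)=0$. For $a>2$ and $\gamma>1$, both have threshold $t=\lambda$.

**Theorem 2.** *Let $\chi>0$ be as specified below. Conclusion (4) holds whenever*

$$k_n\ge40\,\chi^{-1}\log\log d,$$

*in each of the following cases.*

*(a) [SELO] Conditions (A)–(E) hold with $u>3$, the path is global or warm-start, and $\chi=1-3/u$.*

*(b) [SCAD and MC+] Conditions (A)–(C) and (E) hold, with $\tau=0$ in (B), and the path is global. For SCAD with fixed $a>2$, $\chi=1$. For MC+ with fixed $\gamma>1$, $\chi=1-1/\gamma$.*

**Remark 4.** Under these conditions, the classical BIC is consistent for $d$ as large as $\exp(n^{\chi/40})$. The constant 40 has not been optimized.

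**Remark 5.** If $r_0$ exceeds $1/(a-1)$ for SCAD, or $1/\gamma$ for MC+, then $Q_\lambda$ is strictly convex on every coordinate subspace of dimension at most $2K$. Any stationary point with fewer than $K$ nonzero entries is then the fit on the global path, however it was computed.

## 4 Numerical values

Table 1 lists the solution $u_*$ of $2\alpha\psi(u)=1$, obtained from (3). With $d=n^\alpha$ predictors, the classical BIC is consistent for $u>u_*$ and fails for $u<u_*$.

| $\alpha$ | 0.5 | 0.6 | 0.75 | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $u_*$ | 0 | 1.19 | 1.70 | 2.09 | 2.58 | 2.84 | 3 |

Table 1: Critical values of $\tau/\nu$ for $k_n=\log n$.

In particular, $\tau=2.1\nu$ serves for every $d\le n$.

These statements are asymptotic. The largest simulation of Dicker, Huang, and Lin (2013) has $n=800$, $d=339$, $\sigma=6$ and $\tau=0.01$, so that $\tau/\nu\approx0.014$. The critical $\tau$ there is about $1.4$, which exceeds the smallest nonzero coefficient. Condition (B) is far from being met, and our results do not imply that a larger $\tau$ would help in that example.

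## 5 Discussion

*The concavity parameter.* Bringing SELO closer to the $L_0$ penalty reduces the number of predictors that BIC tolerates. Raising $\tau$ to a few multiples of $\nu$ removes the restriction, and under (B) it costs no asymptotic efficiency. Since $u=\infty$ is allowed, an accurate value of $\sigma$ is not needed.

*Shrunken residuals.* It is essential that (1) is evaluated at the penalized fit. Refitting each model by least squares would restore the part of the gain that the penalty withholds.

*Open cases.* We have not treated the boundary $k_n\sim2\psi(u)\log d$, or warm-start paths with $d>n$. We do not know whether every $k_n\to\infty$ would do in Theorem 2. Several of the earlier results allow non-Gaussian errors. Our proof uses normality to bound the largest noise correlations from below as well as from above.

## Appendix

We first rescale. Replace $X$ by $X/\sqrt n$, and $y,\epsilon$ by $y/\sigma,\epsilon/\sigma$. Multiply $\beta,\rho,\tau,t,\nu$ by $\sqrt n/\sigma$, and the objective by $n/\sigma^2$. The columns now have unit length, $\epsilon\sim N(0,I_n)$, and $Q_\lambda(\beta)=\frac12\|y-X\beta\|^2+\sum_jp(\beta_j)$ with a penalty of the same family. Differences of (1) are unchanged.

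Write $L=\log d$ and $\omega=\log L$, so that $\nu^2=2L$. The letter $C$ denotes constants that do not depend on $n$ or on the fit.

For $v\ge0$, let $c(v)=1-(1-v)_+^2$. This is the hard thresholding penalty (Antoniadis and Fan (2001)), whose role as an exact relaxation of $L_0$ is studied by Soubies, Blanc-Féraud, and Aubert (2015). The function $2p(tv)/t^2$ has the form $\kappa f(v/u)$ with $u=\tau/t$, and half of it has threshold 1. This determines $\kappa=\kappa_u$. We write $\Pi_u(v)=\kappa_uf(v/u)$.

**Lemma 1.** *The description of $\psi$ in Section 2.2 holds. Moreover:*

*(i) $\Pi_u\ge c$ and $\kappa_u\le2u+2$.*

*(ii) If $u<3$, every nonzero minimizer of $(z-v)^2+\Pi_u(|v|)$ satisfies $|v|\ge b$, where $b\in(0,1)$ and $c(b)=\psi(u)$.*

*(iii) If $u\ge3$, then $\Pi_u(v)-c(v)\ge(1-3/u)\min(v,1)^2$.*

*(iv) For each $\eta>0$ there is $M_\eta$ such that $c(v)\le\psi(u)+\eta+M_\eta\{\Pi_u(v)-c(v)\}$ for all $u>0$ and $v\ge0$.*

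*Proof.* We have $f'(x)=1/\{(x+1)(2x+1)\}$, $f''(0)=-3$, and $f'''>0$. Thus $f(x)>x-3x^2/2$ for $x>0$. If $u\ge3$, then $2uf(v/u)>2v-3v^2/u\ge2v-v^2$, and the left side has slope 2 at zero. Hence $\kappa_u=2u$ and there is no jump. Part (iii) follows for $v\le1$, and for $v>1$ by monotonicity.

Since $f(x)=\int_1^2x(1+sx)^{-1}ds$,

$$H(x)=\frac{f(x)}{xf'(x)}=\int_1^2\frac{(1+x)(1+2x)}{1+sx}\,ds.$$

This increases from 1 to $\infty$, with $H'(0)=3/2$. So $b(x)$ increases from 0 to 1, while $b(x)/x$ tends to 3 as $x\to0$ and to 0 as $x\to\infty$.

Given $x>0$, put $b=b(x)$, $u=b/x$, $\kappa=(2b-b^2)/f(x)$, and $D(v)=\kappa f(v/u)-2v+v^2$. Then $D(0)=D(b)=0$ and $D'(b)=(2-b)/H(x)-2(1-b)=0$. By the remainder formula for Hermite interpolation, $D(v)=v(v-b)^2D'''(\zeta)/6$ for some $\zeta\ge0$. Thus $D(v)>0$ except at $0$ and $b$.

It follows that $\kappa=\kappa_u$ and that $b$ is the jump. In particular $u$ determines $b$, and hence $x=b/u$. The continuous map $x\mapsto u$ is therefore a decreasing bijection onto $(0,3)$, which proves (3). It also follows that $\kappa_u$ is continuous on $(0,\infty)$.

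We have shown $\Pi_u\ge c$ on $[0,1]$, and monotonicity extends this to $v>1$. For $u<3$, the bound $f(x)\ge x/(1+2x)$ gives $\kappa_u\le(2-b)(u+2b)\le2u+2$. This proves (i).

For (ii), we may assume that $z\ge1$ and that the minimizer is positive. If $0<v<b$, the objective at $v$ exceeds that at $b$ by $D(v)+2(z-1)(b-v)>0$.

If (iv) fails, there are $u_i$ and $v_i\in[0,1]$ with $c(v_i)>\psi(u_i)+\eta$ and $\Pi_{u_i}(v_i)-c(v_i)\to0$. The $u_i$ stay away from 0 because $\psi(0+)=1$, and they are bounded by (iii). A limit point has $v>0$, $\Pi_u(v)=c(v)$ and $c(v)>\psi(u)$. But the only possible positive point of contact is $b$, where $c(b)=\psi(u)$. □

Let $P_A$ be the projection onto the span of $X_A$, and put $V=(I-P_A)X$ and $\xi=V^T\epsilon$. For $S\subseteq A^c$, let $g(S)$ be the squared length of the projection of $\epsilon$ onto the span of $V_S$.

**Lemma 2.** *With probability tending to one, the following hold.*

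*(i) $\|\xi\|_\infty\le\nu$, $\min_{j\in A}|\tilde\beta_j|\ge\rho/2$, and $\|y-X\tilde\beta\|^2=n\{1+o(1)\}$.*

*(ii) $g(S)\le2|S|\{\log(d/|S|)+\omega\}$ for every nonempty $S\subseteq A^c$.*

*(iii) $\#\{j;\ |\xi_j|>x\}\ge de^{-x^2/2}/L$ for every $x\ge1$ with $x^2\le2L-2\omega$.*

*Proof.* Part (i) follows from Gaussian and chi-square tail bounds, since $\mathrm{var}(\xi_j)\le1$, $\mathrm{var}(\tilde\beta_j)\le1/r_0$, $\rho/\nu\to\infty$ and $d_0=o(n)$.

For (ii), put $s=|S|$ and $z=2\log(d/s)+2\omega\le3L$. The Chernoff bound gives

$$\binom dsP(\chi_s^2>sz)\le(ed/s)^s(ze^{1-z})^{s/2}\le(CL^{-1/2})^s,$$

and the sum over $s\ge1$ tends to zero.

For (iii), condition (C) gives $\sum_{j\in B}\|P_AX_j\|^2\le R_0d_0$ whenever $|B|\le KL^3$. Hence at most $R_0d_0L=o(d)$ indices have $\|P_AX_j\|^2>1/L$. Let $J$ consist of the remaining indices. For $j\in J$ put $\zeta_j=\xi_j/\|V_j\|$, and let $r_{ij}$ be the correlation of $\zeta_i$ and $\zeta_j$. Fix $i$. By (C), the largest $\lfloor KL^3\rfloor$ values of $r_{ij}^2$ have sum at most $2R_0$. Any others are therefore at most $C/(KL^3)$.

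Let $1\le z\le\sqrt{3L}$, $I_j=I\{|\zeta_j|>z\}$, and $q=EI_j\ge e^{-z^2/2}/(C\sqrt L)$. The indicator is an even function, so its Hermite expansion gives $\mathrm{cov}(I_i,I_j)\le r_{ij}^2q$. For the small correlations we use the identity of Plackett (1954). With $\phi_r$ the standard bivariate normal density, it gives

$$\mathrm{cov}(I_i,I_j)=2\int_0^{|r_{ij}|}\{\phi_r(z,z)-\phi_r(z,-z)\}\,dr\le C|r_{ij}|e^{-z^2/(1+|r_{ij}|)}\le\frac{Cq^2}{\sqrt{KL}}.$$

By Chebyshev's inequality, $N=\sum_{j\in J}I_j$ satisfies

$$P(N<EN/2)\le C/EN+C(KL)^{-1/2}.$$

Apply this with $z^2=i+3$ for the integers $1\le i\le2L-2\omega+1$. Here $EN\ge de^{-i/2}/(C\sqrt L)$, so the error probabilities sum to at most $CL^{-1/2}+C(L/K)^{1/2}\to0$. For $j\in J$, $\zeta_j^2>i+3$ implies $\xi_j^2>i$. Taking $i=\lceil x^2\rceil$ proves (iii). □

From now on we work on the event of Lemma 2, with $n$ large. The remaining arguments are deterministic, and all error terms are uniform along the path.

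For a fit $\beta$, let $S$ be its set of selected variables outside $A$, and let $m=|S|$. Let $\ell$ be the number of variables in $A$ that it omits. Put

$$\delta=\beta-\tilde\beta,\qquad h=X\delta,\qquad\Delta=\|y-X\tilde\beta\|^2-\|y-X\beta\|^2=2\xi^T\beta-\|h\|^2.$$

Since $V\beta=(I-P_A)h$, condition (C) and Lemma 2 give

$$\|h\|^2\ge r_0\|\delta\|^2\ge r_0\ell\rho^2/4,\qquad\Delta\le2\sqrt{g(S)}\,\|h\|-\|h\|^2,\qquad g(S)\le2m\nu^2.\tag{5}$$

In particular $\Delta\le g(S)=o(n)$. Because $K=o(n)$,

$$B(\beta):=n\{\mathrm{BIC}_{k_n}(\beta)-\mathrm{BIC}_{k_n}(\tilde\beta)\}=n\log\left(1-\frac{\Delta}{\|y-X\tilde\beta\|^2}\right)+(m-\ell)\{k_n+1+o(1)\}.\tag{6}$$

Let $w=X^T(y-X\beta)=\xi-X^Th$. If coordinate $j$ is optimal given the others, then $\beta_j$ minimizes $\frac12(\beta_j+w_j-v)^2+p(v)$. As $p$ is subadditive, zero then minimizes $\frac12(w_j-v)^2+p(v)$. Hence

$$|w_j|\le t;\qquad\text{if }\beta_j\ne0,\text{ then }w_j=p'(\beta_j)\text{ and }|\beta_j+w_j|\ge t.\tag{7}$$

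This applies to every coordinate of a retained fit, and to the nonzero coordinates of a discarded one.

Set $C_0=4/r_0+6(r_0^{-1/2}+R_0^{1/2})$, and let $\lambda^\circ$ be the smallest grid value with $t\ge C_0\nu$. It exists because $t(\lambda_0)\ge\|X_A^TX_A\tilde\beta_A\|_\infty\ge r_0\rho/2$. By (E), $t(\lambda^\circ)\le2C_0\nu$.

For $\lambda\le\lambda^\circ$, treating $|\delta_j|\le\rho/4$ and $|\delta_j|>\rho/4$ separately gives

$$\sum_{j\in A}\{p(\tilde\beta_j)-p(\beta_j)\}\le a_1\|\delta\|+a_2\|\delta\|^2,\qquad a_1=o(L^{-3/2}),\quad a_2=o(L^{-2}),\tag{8}$$

where $a_1=\sqrt{d_0}\,p'(\rho/4)$ and $a_2=16\sup p/\rho^2$. The rates follow from (B), since Lemma 1(i) gives $\sup p\le t(\tau+t)$ and $p'(v)\le t(\tau+t)\tau/(2v^2)$. Also, $|p''(v)|\le2p'(v)/v=o(1)$ for $v\ge\rho/4$.

**Lemma 3.** *The fit $\beta^\circ$ at $\lambda^\circ$ has support $A$, and $\|X(\beta^\circ-\tilde\beta)\|^2=o(L^{-3})$. Every fit $\beta$ at a grid value $\lambda<\lambda^\circ$ satisfies*

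$$Q_\lambda(\beta)\le Q_\lambda(\tilde\beta)+o(L^{-3}).\tag{9}$$

*Proof.* First let $\beta$ minimize $Q_{\lambda^\circ}$ over vectors with at most $K$ nonzero entries. If $|\beta_j|\le t$, then $p(\beta_j)\ge t|\beta_j|/2\ge|\xi_j\beta_j|$ by Lemma 1(i). Otherwise $|\xi_j\beta_j|\le\beta_j^2/C_0$. Using these bounds on $S$ and (8) on $A$,

$$0\ge Q_{\lambda^\circ}(\beta)-Q_{\lambda^\circ}(\tilde\beta)\ge(r_0/2-1/C_0-a_2)\|\delta\|^2-a_1\|\delta\|.$$

Thus $\|\delta\|\le Ca_1$.

Next let $K=d$, and let $\beta$ be any coordinatewise minimizer at $\lambda^\circ$. We bound the terms of $\|h\|^2=\sum_j\delta_j(\xi_j-w_j)$ by (7).

- If $j\in S$ and $|\beta_j|\le t/2$, then $w_j$ has the sign of $\beta_j$ and $|w_j|\ge t/2\ge|\xi_j|$. The term is nonpositive.
- If $j\in S$ and $|\beta_j|>t/2$, the term is at most $\nu|\beta_j|\le2\beta_j^2/C_0$.
- If $j\in A$, the term is at most $p'(\rho/4)|\delta_j|+4t\delta_j^2/\rho$.

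Hence $\{r_0-2/C_0-o(1)\}\|\delta\|^2\le a_1\|\delta\|$, and again $\|\delta\|\le Ca_1$.

In both cases $|\beta_j+w_j|\le\nu+o(1)<t$ for $j\notin A$, so the support is $A$. On vectors supported on $A$ and within distance 1 of $\tilde\beta$, the function $Q_{\lambda^\circ}$ is strictly convex. The two kinds of minimizer are stationary points in this set, so they coincide. This proves the first claim. It also shows that $\beta^\circ$ is a global minimizer on a warm-start path.

On a global path, (9) is immediate. On a warm-start path, we show by induction that the fit $\beta$ at $\lambda\le\lambda^\circ$ has $Q_\lambda(\beta)\le Q_\lambda(\beta^\circ)$. The function $\lambda'\mapsto Q_{\lambda'}(\beta)-Q_{\lambda'}(\beta^\circ)$ is affine. If $\lambda=\lambda^\circ$ it vanishes. Otherwise it is nonnegative at $\lambda^\circ$ and, by the induction hypothesis, nonpositive at $\lambda$. In either case it is nonpositive at the next grid value, where the next fit is at least as good as $\beta$.

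Finally, $Q_\lambda(\beta^\circ)-Q_\lambda(\tilde\beta)$ is affine in $\lambda$, nonpositive at $\lambda^\circ$, and $o(L^{-3})$ at $0$. This gives (9). □

**Lemma 4.** *Let $\beta$ be a fit at $\lambda<\lambda^\circ$. Then $\|h\|^2\le CmL+o(L^{-3})$. If its support is not $A$, then $m\ge1$, $\ell=o(m)$, and*

$$t^2\sum_{j\in S}\Pi_{\tau/t}(v_j)-o(m/L)\ \le\ \Delta\ \le\ t^2\sum_{j\in S}c(v_j)+\mu\{2\log(d/\mu)+2\omega-t^2\},\tag{10}$$

*where $v_j=|\beta_j|/t$ and $\mu=\sum_{j\in S}\min(v_j,1)$. If, in addition, the fit is retained, then*

$$t^2\ge2\log(d/m)-7\omega.\tag{11}$$

*Proof.* By (8) and (9),

$$\Delta\ge2\sum_{j\in S}p(\beta_j)-2a_1\|\delta\|-2a_2\|\delta\|^2-o(L^{-3}).$$

Combined with (5), this gives the bound on $\|h\|^2$. As $L/\rho^2\to0$, (5) then shows that $\ell=0$ if $m=0$, and that $\ell=o(m)$ otherwise. For $m\ge1$ we have $\|\delta\|^2\le CmL$, and substituting this in the last display gives the left side of (10).

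For the right side, put $\pi_j=\min(v_j,1)$. Let $\Theta$ be a random vector supported on $S$, with independent entries, where $\Theta_j=\beta_j/\pi_j$ with probability $\pi_j$ and $\Theta_j=0$ otherwise. Then $E\Theta_j=\beta_j$ and $\mathrm{var}(\Theta_j)=t^2\pi_j(1-\pi_j)$. The support $S'$ of $\Theta$ has expected size $\mu$, and every realization satisfies $2\xi^T\Theta-\|V\Theta\|^2\le g(S')$. Since $\|V_j\|\le1$,

$$\Delta\le2\xi^T\beta-\|V\beta\|^2\le Eg(S')+t^2\sum_{j\in S}\pi_j(1-\pi_j).$$

By Lemma 2(ii) and Jensen's inequality, $Eg(S')\le2\mu\{\log(d/\mu)+\omega\}$. Also $\pi_j(1-\pi_j)=c(v_j)-\pi_j$. This proves (10).

For (11), let $x=\max(1,t+1/\nu)$, so that $x^2\le t^2+C$. By (7), $|\xi_j|>x$ implies $|X_j^Th|>1/\nu$. By (C), at most $R_0\nu^2\|h\|^2\le CmL^2$ indices have this property; the condition applies because $CmL^2+1\le KL^3$. If $x^2\le2L-2\omega$, Lemma 2(iii) gives $de^{-x^2/2}\le CmL^3$, that is, $x^2\ge2\log(d/m)-6\omega-C$. If $x^2>2L-2\omega$, the same inequality holds trivially. Since $\omega\to\infty$, (11) follows. □

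*Proof of Theorem 1(a) and Theorem 2.* By Lemma 3 and (6), $B(\beta^\circ)=o(1)$. We show that every retained fit whose support is not $A$ has $B(\beta)\ge k_n/C$. Since $k_n\to\infty$, this gives $\hat A=A$. Then $B(\hat\beta)\le B(\beta^\circ)$ implies $\|X(\hat\beta-\tilde\beta)\|\le\|X(\beta^\circ-\tilde\beta)\|=o(1)$, which is (4).

Suppose first that $\lambda\ge\lambda^\circ$. By (7) and (C),

$$C_0\nu\sqrt m\le\|\beta_S+\xi_S-X_S^Th\|\le\nu\sqrt m+(r_0^{-1/2}+R_0^{1/2})\|h\|.$$

Hence $\|h\|\ge6\nu\sqrt m\ge4\sqrt{g(S)}$. By (5) and (B), $\Delta\le-\|h\|^2/2\le-4\ell(k_n+2)$. As $\ell k_n=o(n)$, (6) yields $B(\beta)\ge(m+\ell)k_n\ge k_n$.

Now suppose that $\lambda<\lambda^\circ$. By Lemma 4 and (6),

$$B(\beta)\ge\{1-o(1)\}k_nm-\{1+o(1)\}\max(\Delta,0).$$

It is enough to show that $\Delta/(k_nm)$ is at most a constant smaller than 1.

If $\mu\le m/L$, we use $c(v)\le2\min(v,1)$ and $t\le C_0\nu$. Then (10) and (11) give

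$$\Delta\le2t^2\mu+\mu\{2\log(m/\mu)+9\omega\}\le Cm=o(k_nm).$$

If $\mu>m/L$, the error on the left of (10) is $o(\mu)$, and $\log(d/\mu)\le\log(d/m)+\omega$. Since $\Pi_{\tau/t}\ge c$, comparing the two sides of (10) shows that $t^2\le2L+5\omega$. Together with (11), it also gives

$$t^2\sum_{j\in S}\{\Pi_{\tau/t}(v_j)-c(v_j)\}\le12\omega\mu,\qquad\Delta\le t^2\sum_{j\in S}c(v_j)+12\omega\mu.\tag{12}$$

Note that $\tau/t\ge\{1-o(1)\}\tau/\nu$.

In the setting of Theorem 1(a), it follows that $\psi(\tau/t)\le\psi(u)+o(1)$. Lemma 1(iv) and (12) give, for every $\eta>0$,

$$\Delta\le mt^2\{\psi(u)+\eta+o(1)\}+12(M_\eta+1)\omega m\le2Lm\{\psi(u)+\eta+o(1)\}.$$

Taking $\eta$ small gives the required bound.

In the setting of Theorem 2(a), Lemma 1(iii), the Cauchy–Schwarz inequality and (12) give

$$\{\chi-o(1)\}\,t^2\mu^2/m\le12\omega\mu.$$

Therefore $\Delta\le2t^2\mu+12\omega m\le\{36+o(1)\}\omega m/\chi$. This is at most $\{0.9+o(1)\}k_nm$.

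For Theorem 2(b), replace $\Pi_{\tau/t}(v)$ by $\Pi(v)=2p(tv)/t^2$. On $[0,1]$ this equals $2v$ for SCAD and $2v-v^2/\gamma$ for MC+, so $\Pi(v)-c(v)\ge\chi\min(v,1)^2$ for all $v\ge0$. Both penalties are concave and nondecreasing in $|v|$, so (7) holds. For $\lambda\le\lambda^\circ$ they are constant beyond $\rho/4$ and bounded by $Ct^2$, so (8) holds with $a_1=0$. For a global path, these are the only properties of the penalty used in Lemmas 3 and 4 and in the argument above. □

*Proof of Theorem 1(b).* Here $\psi(u)>0$, so $u<3$. Let $\lambda$ be the largest grid value with $t^2\le2L-3\omega$, and let $\beta$ be its fit. By (E), $t^2\ge2L-3\omega-4$. In particular $\tau/t\to u$.

By Lemma 2(iii), some $j$ has $|\xi_j|>t+1/\nu$. If $m=0$, the fit has at most $d_0<K$ nonzero entries and is retained. Lemma 4 then gives $\|h\|=o(1/\nu)$, so $|w_j|>t$, contrary to (7). Hence $m\ge1$.

Each nonzero coordinate is optimal given the others. By Lemma 1(ii), every $j\in S$ therefore has $\Pi_{\tau/t}(v_j)\ge c(v_j)\ge\psi(\tau/t)$. Thus $\mu\ge m/C$, and the left side of (10) gives

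$$\Delta\ge2Lm\{\psi(u)-o(1)\}.$$

Comparing the two sides of (10) gives $t^2\le2\log(d/\mu)+2\omega+1$. Hence $m\le C\mu\le CL^{5/2}$. By (A), $m+d_0<K$, and the fit is retained.

Finally, (6) shows that

$$B(\beta)\le m\big[k_n+2-2L\{\psi(u)-o(1)\}\big]<0.$$

Every vector with support $A$ has $B\ge0$, because $\tilde\beta$ minimizes the residual sum of squares on $A$. So $\hat A\ne A$. □
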